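# Block gradient projection with degenerate scaling: a sharp integral test for definable problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic block gradient projection method is known to have stationary limit points when the eigenvalues of its scaling matrices stay in a compact subset of $(0,\infty)$. This excludes multiplicative and affine scalings, which vanish at the constraints. We replace the uniform lower bound by a threshold $\psi(t)$ that tends to zero with the distance $t$ from finitely many hyperplanes. Suppose that the objective has a locally Lipschitz gradient and that the problem and $\psi$ are definable in an o-minimal structure. If $\int_0^1\psi(t)^{-1/2}dt<\infty$, we prove that the whole sequence converges as soon as it has a limit point, for any number of blocks. The limit is stationary if each block either is a box or a simplex with diagonal scaling, or has scaling matrices whose smallest eigenvalue does not tend to zero. The integral condition is necessary: for every definable $\psi$ that violates it, we construct a quadratic problem on a compact box and a run with no stationary limit point. An application to the nonnegative matrix factorization is given.

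**Keywords:** constrained optimization, block coordinate descent, scaled gradient projection, o-minimal structures, nonnegative matrix factorization

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x=(x_1,\dots,x_m)\in\Omega=\Omega_1\times\dots\times\Omega_m\subseteq\mathbb R^n, \tag{1.1}$$

where each $\Omega_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and $f$ is continuously differentiable on an open set containing $\Omega$.

Exact minimization over one block at a time has stationary limit points when $m=2$ [14], but can fail when $m=3$ [18]. Bonettini [4, Theorem 4.1] showed that the difficulty disappears, for every $m$, if each minimization is replaced by a bounded number of gradient projection steps with an Armijo line-search. In the resulting algorithm, called CBGP, the gradient may be multiplied at each step by an arbitrary symmetric matrix $D$, provided that

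$$\mu^{-1}I\preceq D\preceq\mu I \tag{1.2}$$

for a fixed $\mu$. Here and below the steplength is absorbed into $D$.

This theorem was extended to generalized projections in [5]. Under the Kurdyka–Łojasiewicz (KŁ) property, convergence of the whole sequence was proved for block proximal gradient methods in [3], and for variable metric versions in [6, 10]. The last three papers allow nonsmooth terms, but retain uniform bounds of the type (1.2). In [13] the bounds may depend on the iteration, under a nonsummability condition that rules out geometric decay.

The lower bound in (1.2) fails for a widely used family of scalings. Under the constraint $x\ge0$, the multiplicative updates for nonnegative matrix factorization (NMF) [16] and the related split gradient methods take $D_{jj}$ proportional to the $j$-th variable. This entry typically tends to zero geometrically at an active constraint. The usual remedy is to truncate it from below, either always [7] or when the partial derivative is negative [17].

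Results without truncation are available for particular methods. Tseng, Bomze and Schachinger [19] prove convergence of the iterates for quadratic objectives and the scaling $\mathrm{diag}(x)^p$ with $p<2$. Ding and Toh [11] study the nonstationary equilibria of the corresponding flows. The closest results are those of Chen and So [9] and Chen, Fan and So [8], who prove convergence of the iterates of Bregman methods with entropy-type kernels. In [8] the KŁ inequality is applied after a change of variables. In these works the geometry is fixed in advance by an exponent or a kernel, whereas CBGP chooses a new matrix freely at every step.

We determine how far the lower bound in (1.2) can be relaxed while keeping this freedom. For a box and diagonal matrices, our assumption reads

$$\mu^{-1}\psi(\text{distance of the $j$-th variable from its bounds})\le D_{jj}\le\mu,$$

where $\psi(0)=0$. Its general form allows nondiagonal matrices, general convex sets and arbitrary hyperplanes in each block. The decisive condition is

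$$\int_0^1\frac{dt}{\sqrt{\psi(t)}}<\infty. \tag{1.3}$$

Under (1.3), Theorem 4.1 gives three conclusions.

- For every $C^1$ objective, each limit point is stationary relative to the hyperplanes that contain it. With no hyperplanes, this is [4, Theorem 4.1].
- If the gradient is locally Lipschitz and the data are definable, a sequence with a limit point has finite length, and its objective values converge at the rate $o(1/k)$.
- In that case the limit is stationary for (1.1) under either of two conditions on each block. They cover diagonal scalings on boxes and simplices, and all scalings whose smallest eigenvalue does not tend to zero.

Conversely, if a definable $\psi$ violates (1.3), all limit points can be nonstationary even for a quadratic objective (Theorem 4.2). For $\psi(t)=t^p|\log t|^q$ near zero, with $p>0$, the admissible range is therefore exactly $p<2$, or $p=2$ and $q>2$. We also show that definability cannot be replaced by $C^\infty$ smoothness. To our knowledge, neither the sufficiency of (1.3) for freely varying scalings nor its necessity was known.

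Section 2 describes the scalings and the properties of a single step. Section 3 proves the inequality that replaces the KŁ property. Section 4 contains the convergence theorem and the counterexamples, Section 5 treats the NMF problem, and Section 6 concludes.

## 2. Definitions and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\nabla_if$ for the partial gradient with respect to block $i$, and $U_i:\mathbb R^{n_i}\to\mathbb R^n$ for the embedding of that block. A point $\bar x$ of a convex set $S\subseteq\Omega$ is *stationary on $S$* if $\nabla f(\bar x)^T(y-\bar x)\ge0$ for all $y\in S$.

Given $z\in\Omega$, a block $i$ and a symmetric positive definite matrix $D$, set $g=\nabla_if(z)$ and

$$d=\arg\min\{g^Tv+\tfrac12v^TD^{-1}v:\ z_i+v\in\Omega_i\},\qquad h=-g^Td. \tag{2.1}$$

Thus $z_i+d$ is the projection of $z_i-Dg$ onto $\Omega_i$ in the norm induced by $D^{-1}$. The optimality condition of (2.1), tested at $v=0$, gives $h\ge d^TD^{-1}d$. Hence $d$ is zero or a descent direction, and the following procedure terminates.

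> **Algorithm LS** (parameters $\beta,\delta_i\in(0,1)$)
>
> 1. Let $\lambda$ be the largest of $1,\delta_i,\delta_i^2,\dots$ such that $f(z+\lambda U_id)\le f(z)-\beta\lambda h$.
> 2. Return $z^+=z+\lambda U_id$.

We call the passage from $z$ to $z^+$ a *step on block $i$*.

A *threshold function* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,1]$ that vanishes exactly at $0$. For each block, fix a finite, possibly empty, family of affine functions

$$c_j(x)=a_j^Tx_i-b_j,\qquad \|a_j\|=1,\quad j\in J_i,$$

and let $J$ be the disjoint union of the $J_i$. For $v=(v_1,\dots,v_m)$ define

$$\|v_i\|_{i,x}^2=\|v_i\|^2+\sum_{j\in J_i}\frac{(a_j^Tv_i)^2}{\psi(|c_j(x)|)},\qquad \|v\|_x^2=\sum_{i=1}^m\|v_i\|_{i,x}^2, \tag{2.2}$$

with $0/0=0$ and $a/0=+\infty$ for $a>0$. Note that $\|\cdot\|_{i,x}$ depends on $x$ only through $x_i$.

A step on block $i$ from $z$ is *admissible*, with constant $\mu$, if

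$$\mu^{-1}\|v\|^2\le v^TD^{-1}v\le\mu\|v\|_{i,z}^2\qquad\text{for all }v\in\mathbb R^{n_i}. \tag{2.3}$$

Condition (1.2) always implies (2.3), and the two coincide when $J_i=\emptyset$. No relation is imposed between the matrices of different steps.

The main example is a block with bounds on its variables, where $J_i$ lists the finite bounds. Let $t_j$ be the distance of the $j$-th entry of $z_i$ from its nearest bound, and set $\psi(\infty)=1$ for free variables. Then (2.3) holds whenever

$$D\text{ is diagonal and positive definite},\qquad \mu^{-1}\psi(t_j)\le D_{jj}\le\mu\quad\text{for all }j. \tag{2.4}$$

The following estimates are standard for scaled projections (compare [7]).

**PROPOSITION 2.1** An admissible step has the following properties.

(i) $\|d\|^2\le\mu h$, $\ \|d\|\le\mu\|g\|$, and $\|z^+-z\|^2\le(\mu/\beta)(f(z)-f(z^+))$.

(ii) If $z_i+v\in\Omega_i$, then $-g^Tv\le h+\frac12v^TD^{-1}v\le h+\frac\mu2\|v\|_{i,z}^2$.

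(iii) If $\lambda<1$, there is $\xi\in\Omega$ with $\|\xi-z\|\le\|z^+-z\|/\delta_i$ and $(1-\beta)h<(\nabla_if(\xi)-g)^Td$.

*Proof.* We have $\mu^{-1}\|d\|^2\le d^TD^{-1}d\le h\le\|g\|\|d\|$. Together with $f(z)-f(z^+)\ge\beta\lambda h$ and $\lambda\le1$, this gives (i). Part (ii) follows by comparing the values of the objective in (2.1) at $d$ and at $v$. For (iii), apply the mean value theorem to the rejected trial value $\lambda/\delta_i$. □

We also use o-minimal structures on the real field, for which we refer to [12]. The definable subsets of $\mathbb R$ are finite unions of points and intervals. Definability is preserved by algebraic operations, composition, differentiation, and suprema or infima over definable families. The structure $\mathbb R_{\rm an,exp}$ contains all semialgebraic sets, the functions $\exp$ and $\log$, and the restrictions of analytic functions to compact balls in their domains.

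**PROPOSITION 2.2** ([12, Section 4]) The following hold in every o-minimal structure on the real field.

(i) *Monotonicity.* A definable function $(0,\eta)\to\mathbb R$ is $C^1$, monotone, and of constant sign (possibly zero) on some interval $(0,\eta')$.

(ii) *Choice.* For a definable family $\{S_r\}$ of nonempty sets, there is a definable map $\gamma$ with $\gamma(r)\in S_r$ for all $r$.

## 3. A Łojasiewicz-type inequality for degenerate metrics

The usual KŁ argument bounds a Euclidean subgradient by the length of a step. Under (2.3) no such bound holds, since steps can be arbitrarily short near a nonstationary point. We measure instead the decrease available from $x$ with the metric frozen at $x$.

The proof adapts Kurdyka's idea [15] of following a definable curve of worst points. The additional observation is that, along such a curve, the frozen norm of a chord pointing towards the endpoint is controlled by the length of the corresponding arc.

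**THEOREM 3.1** Let $U\subseteq\Omega$ be compact. Assume that $U$, $f|_U$ and $\psi$ are definable in one o-minimal structure and that (1.3) holds. Fix $K>0$ and $\bar f\in\mathbb R$, and set

$$Q(x)=\sup_{y\in U}\{f(x)-f(y)-K\|y-x\|_x^2\},\qquad x\in U.$$

Then there are $\eta>0$ and a nonincreasing integrable function $\omega:(0,\eta)\to(0,\infty)$ such that

$$Q(x)\ge\omega(f(x)-\bar f)^{-2}\qquad\text{for all }x\in U\text{ with }0<f(x)-\bar f<\eta. \tag{3.1}$$

*Proof.* We decrease $\eta$ finitely many times without renaming it. The set $f(U)-\bar f$ is definable, so we may assume that it either misses or contains $(0,\eta)$. In the first case there is nothing to prove.

In the second case, note that $Q$ is finite, nonnegative and definable. So is

$$q(r)=\inf\{Q(x):x\in U,\ f(x)=\bar f+r\}.$$

Proposition 2.2(ii) gives a definable curve $\gamma:(0,\eta)\to U$ with

$$f(\gamma(r))=\bar f+r,\qquad Q(\gamma(r))\le q(r)+r^2. \tag{3.2}$$

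By Proposition 2.2(i), we may assume that the coordinates of $\gamma$ and the functions $c_j\circ\gamma$ are $C^1$, monotone and of constant sign. They are also bounded. Put $\sigma_j=|c_j\circ\gamma|$, and let $J'$ be the set of $j$ for which $\sigma_j$ is positive. The other $\sigma_j$ vanish identically.

We may further assume that

$$\psi(\sigma_j(t))\le4\psi(\sigma_j(r))\qquad\text{for }0<t\le r<\eta,\ j\in J'. \tag{3.3}$$

Indeed, this is clear if $\sigma_j$ is nondecreasing. Otherwise $\sigma_j$ has a positive limit at $0$, and (3.3) holds for small $\eta$ by continuity of $\psi$.

Consider the definable function

$$\zeta(r)=\|\gamma'(r)\|+\sum_{j\in J'}\frac{|\sigma_j'(r)|}{\sqrt{\psi(\sigma_j(r))}}.$$

Its first term is integrable, because the coordinates of $\gamma$ are bounded and monotone. The other terms are integrable by (1.3) and the substitution $t=\sigma_j(r)$. Near $0$ the function $\zeta$ is monotone, hence nonincreasing or bounded. We may therefore assume that it has a nonincreasing integrable majorant $\hat\zeta$ on $(0,\eta)$.

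Let $0<\tau\le r/2$ and $v=\gamma(r-\tau)-\gamma(r)$. Indices outside $J'$ contribute zero to $\|v\|_{\gamma(r)}$. By (3.3),

$$\|v\|_{\gamma(r)}\le\|v\|+\sum_{j\in J'}\frac{|\sigma_j(r)-\sigma_j(r-\tau)|}{\sqrt{\psi(\sigma_j(r))}}\le2\int_{r-\tau}^r\zeta(t)\,dt\le2\tau\hat\zeta(r/2).$$

Taking $y=\gamma(r-\tau)$ in the definition of $Q$, we obtain

$$Q(\gamma(r))\ge\tau-4K\tau^2\hat\zeta(r/2)^2. \tag{3.4}$$

Define

$$\omega(r)=\max\{\sqrt{8/r},\ \sqrt{32K}\,\hat\zeta(r/2)\},$$

which is nonincreasing and integrable. The value $\tau=4/\omega(r)^2$ is at most $r/2$, and (3.4) gives $Q(\gamma(r))\ge2/\omega(r)^2$.

Finally, $r\omega(r)\le\int_0^r\omega\to0$ as $r\to0$, so we may assume $r^2\le\omega(r)^{-2}$. Then (3.2) yields $q(r)\ge\omega(r)^{-2}$, which is (3.1). □

## 4. The cyclic block gradient projection algorithm with degenerate scaling

The algorithm is the scaled method of [4, Section 4]. Only the class of matrices is enlarged.

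> **Algorithm CBGP**
>
> Choose $x^{(0)}\in\Omega$, $\beta,\delta_1,\dots,\delta_m\in(0,1)$ and an integer $L\ge1$.
>
> FOR $k=0,1,2,\dots$
>
> 1. Set $z(k,0)=x^{(k)}$.
> 2. FOR $i=1,\dots,m$: starting from $z(k,i-1)$, perform between $1$ and $L$ steps on block $i$, each with its own matrix $D$. Call the result $z(k,i)$.
> 3. Set $x^{(k+1)}=z(k,m)$.

One outer iteration is called a *cycle*. Let $\ell_k$ be the sum of the Euclidean lengths of the steps in cycle $k$. Put $\Delta_k=f(x^{(k)})-f(x^{(k+1)})$ and $\delta=\min_i\delta_i$.

### 4.1 Convergence analysis

Admissibility is needed only locally. We make the following assumption.

**(A)** The point $\bar x$ is a limit point of $\{x^{(k)}\}$. There is a closed ball $B$, with centre $\bar x$ and radius $\rho>0$, such that all steps starting in $B$ are admissible with the same $\mu$.

Every step is nonincreasing for $f$, so (A) implies $f(x^{(k)})\downarrow f(\bar x)$ and $\Delta_k\to0$.

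**PROPOSITION 4.1** Assume (A), and put $C_1=mL\sqrt{\mu/\beta}$.

(i) There is $k_0$ such that, if $k\ge k_0$ and $\|x^{(k)}-\bar x\|\le\rho/2$, then $\ell_k\le C_1\sqrt{\Delta_k}$. Moreover, all iterates of that cycle and the associated points $\xi$ of Proposition 2.1(iii) lie in $B$.

(ii) Along any sequence of distinct steps whose starting points tend to $\bar x$, we have $h\to0$ and $d\to0$.

*Proof.* Choose $k_0$ so that $C_1\sqrt{\Delta_k}\le\delta\rho/2$ for $k\ge k_0$. A cycle has at most $mL$ steps, and each one that starts in $B$ has length at most $\sqrt{\mu\Delta_k/\beta}$. Induction over these steps proves (i).

In (ii), the directions $d$ are bounded by Proposition 2.1(i), and $\lambda h\to0$ by the Armijo condition. Suppose that $h\ge\varepsilon>0$ along a subsequence. Along it, $\lambda\to0$ and $\xi\to\bar x$. Proposition 2.1(iii) then contradicts the continuity of $\nabla f$. Thus $h\to0$, and $\|d\|^2\le\mu h$ gives $d\to0$. □

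To obtain stationarity on all of $\Omega$, we ask each block $i$ to satisfy one of two conditions.

**(S1)** The smallest eigenvalue of the matrices used on block $i$ does not tend to zero.

**(S2)** The set has the form $\Omega_i=\{y:l\le y\le u,\ Ay=b\}$, where $l<u$ may have infinite entries. The steps on block $i$ starting in $B$ satisfy (2.4). The submatrix $A_F$, formed by the columns with indices in $F=\{j:l_j<(\bar x_i)_j<u_j\}$, has full row rank.

The rank condition is void for a box. It holds at every point of a simplex $\{y\ge0:\sum_jy_j=1\}$, and of a product of simplices.

**THEOREM 4.1** Let $\{x^{(k)}\}$ be generated by Algorithm CBGP, and assume (A) and (1.3).

(i) The point $\bar x$ is a limit point of $\{z(k,i)\}$ for every $i$, and it is stationary on
$$\Omega(\bar x)=\{y\in\Omega:\ c_j(y)=0\text{ for all }j\in J\text{ with }c_j(\bar x)=0\}.$$

(ii) Suppose also that $\nabla f$ is Lipschitz on $U=\Omega\cap B$, and that $U$, $f|_U$ and $\psi$ are definable in one o-minimal structure. Then
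$$\sum_k\ell_k<\infty,\qquad x^{(k)}\to\bar x,\qquad f(x^{(k)})-f(\bar x)=o(1/k).$$

(iii) If $x^{(k)}\to\bar x$, as is the case in (ii), and every block satisfies (S1) or (S2), then $\bar x$ is stationary for (1.1).

*Proof.* (i) Pass to a subsequence along which $x^{(k)}\to\bar x$. By Proposition 4.1(i), $z(k,i)\to\bar x$ along it for every $i$.

Let $y\in\Omega(\bar x)$. We claim that $\|y-x^{(k)}\|_{x^{(k)}}$ is eventually bounded by some $M$. If $c_j(\bar x)\ne0$, the corresponding denominator in (2.2) has a positive limit. If $c_j(\bar x)=0$, the corresponding term is $\sigma^2/\psi(\sigma)$ with $\sigma=|c_j(x^{(k)})|$, and this is at most $(\int_0^\sigma\psi^{-1/2})^2$. The claim follows.

The first step on block $i$ starts from $z(k,i-1)$, whose $i$-th block is $x_i^{(k)}$. Apply Proposition 2.1(ii) to this step with $v=\tau(y_i-x_i^{(k)})$ and $\tau\in(0,1]$. By Proposition 4.1(ii), in the limit

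$$-\tau\nabla_if(\bar x)^T(y_i-\bar x_i)\le\tfrac\mu2\tau^2M^2.$$

Divide by $\tau$, let $\tau\to0$, and sum over $i$.

(ii) Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$ on $U$. Apply Theorem 3.1 with $\bar f=f(\bar x)$ and $K=(\mu+1+\Lambda)/2$. Put

$$r_k=f(x^{(k)})-\bar f,\qquad\varphi(r)=\int_0^r\omega(t)\,dt.$$

Consider a cycle $k\ge k_0$ with $r_k<\eta$ and $\|x^{(k)}-\bar x\|\le\rho/2$, and write $x=x^{(k)}$. If a step of this cycle has $\lambda<1$, Propositions 2.1 and 4.1(i) give

$$(1-\beta)\mu^{-1}\|d\|^2\le(1-\beta)h<\Lambda\lambda\delta^{-1}\|d\|^2.$$

Hence all its steps have $\lambda\ge\underline\lambda:=\min\{1,\delta(1-\beta)/(\mu\Lambda)\}$. If $h_i$ denotes the value of $h$ in the first step on block $i$, it follows that $\sum_ih_i\le\Delta_k/(\beta\underline\lambda)$.

Let $y\in U$ and $v=y-x$, with $\|v\|_x<\infty$. Block $i$ has not moved before its first step, so $\|v_i\|_{i,z(k,i-1)}=\|v_i\|_{i,x}$. Also $\|z(k,i-1)-x\|\le C_1\sqrt{\Delta_k}$. Proposition 2.1(ii) therefore gives

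$$
\begin{aligned}
-\nabla_if(x)^Tv_i&\le h_i+\tfrac\mu2\|v_i\|_{i,x}^2+\Lambda C_1\sqrt{\Delta_k}\,\|v_i\|\\
&\le h_i+\tfrac{\mu+1}2\|v_i\|_{i,x}^2+\tfrac12\Lambda^2C_1^2\Delta_k.
\end{aligned}
$$

Sum over $i$, use $f(x)-f(y)\le-\nabla f(x)^Tv+\frac\Lambda2\|v\|^2$, and take the supremum over $y$. The result is

$$Q(x^{(k)})\le C_2\Delta_k,\qquad C_2=\frac1{\beta\underline\lambda}+\frac{m\Lambda^2C_1^2}2.$$

If $r_k>0$, inequality (3.1) yields

$$C_2\,\omega(r_k)^2\Delta_k\ge1. \tag{4.1}$$

Put $C_3=C_1\sqrt{C_2}$. Since $\omega$ is nonincreasing,

$$\ell_k\le C_1\sqrt{\Delta_k}\le C_3\,\omega(r_k)\Delta_k\le C_3\big(\varphi(r_k)-\varphi(r_{k+1})\big). \tag{4.2}$$

If $r_k=0$, the first and last members of (4.2) both vanish.

We conclude by the usual trapping argument [1]. Choose $k_1\ge k_0$ such that

$$r_{k_1}<\eta,\qquad\|x^{(k_1)}-\bar x\|+C_3\varphi(r_{k_1})\le\rho/2.$$

Summing (4.2) shows by induction that $\|x^{(k)}-\bar x\|\le\rho/2$ for all $k\ge k_1$, and that $\sum_{k\ge k_1}\ell_k\le C_3\varphi(r_{k_1})$. Thus the sequence converges, and its limit is $\bar x$.

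The rate is trivial if some $r_k$ is zero. Otherwise, (4.1) and $r\omega(r)\le\varphi(r)$ give

$$\frac1{r_{k+1}}-\frac1{r_k}\ge\frac{\Delta_k}{r_k^2}\ge\frac1{C_2\varphi(r_k)^2}\to\infty,$$

so $kr_k\to0$.

(iii) By Proposition 4.1, all inner iterates tend to $\bar x$, and $h\to0$ and $d\to0$ along the whole sequence of steps. Fix a block $i$.

Suppose that (S1) holds. Then $D\succeq\varepsilon I$ in infinitely many steps on this block, for some $\varepsilon>0$. For $y\in\Omega_i$ and $\tau\in(0,1]$, apply the first inequality of Proposition 2.1(ii) to these steps with $v=\tau(y-z_i)$. In the limit,

$$-\nabla_if(\bar x)^T(y-\bar x_i)\le\frac{\tau}{2\varepsilon}\|y-\bar x_i\|^2.$$

Letting $\tau\to0$ proves stationarity with respect to block $i$.

Suppose that (S2) holds. Let $\nu$ be a multiplier for the equality constraints in (2.1), and put $e=g+A^T\nu$. Since $D$ is diagonal,

$$(z_i+d)_j=P_{[l_j,u_j]}\big((z_i)_j-D_{jj}e_j\big), \tag{4.3}$$

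where $P$ denotes projection. For $j\in F$, the left side is eventually interior to the interval, and $D_{jj}$ is bounded away from zero by (2.4). Hence $e_j=-d_j/D_{jj}\to0$. As $A_F$ has full row rank, $\nu$ converges to some $\bar\nu$. Consequently $e\to\bar e=\nabla_if(\bar x)+A^T\bar\nu$, with $\bar e_F=0$.

Assume that $(\bar x_i)_j=l_j$ and $\bar e_j<0$. By (4.3), this variable strictly increases at every sufficiently late step on block $i$. It therefore cannot converge to $l_j$, a contradiction. So $\bar e_j\ge0$ at active lower bounds, and likewise $\bar e_j\le0$ at active upper bounds. These are the KKT conditions for block $i$. □

The final sign argument is familiar from multiplicative and interior methods; see [2, 11].

**Remark 1** For $J=\emptyset$, part (i) is [4, Theorem 4.1], including its scaled version, with no additional assumption.

**Remark 2** Some condition such as (S1) or (S2) is needed in (iii). Take a single block with $\Omega=[0,1]\times\mathbb R$, the hyperplane $x_1=0$, and $f=-x_1+x_2^2/2$. Start from $(0,1)$ and use

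$$D^{-1}=\begin{pmatrix}1+4/x_2^2&-2/x_2\\-2/x_2&2\end{pmatrix}.$$

Condition (2.3) holds with $\mu=2$, and $d=(0,-x_2/2)$. The iterates never leave the line $x_1=0$, which contains no stationary point.

### 4.2 Necessity of the assumptions

The two examples below have scalar blocks and share one device. The objective contains the terms

$$w_1(t-\tfrac12)+w_2(-t-\tfrac12),\qquad w_1,w_2\in[0,2], \tag{4.4}$$

and does not otherwise depend on $w_1,w_2$. The quantity $t$ stays in $[-1,1]$ along the run. The two partial derivatives with respect to $w_1,w_2$ add up to $-1$, so *no point with $w_1,w_2\le1$ is stationary*.

When $f$ is affine in the variable being updated, Algorithm LS accepts $\lambda=1$. For $w\in\{w_1,w_2\}$ with $0<w\le1$, we use two kinds of steps.

- An *ordinary step* has $D=w/4$. It keeps $w$ positive and multiplies it by at most $3/2$.
- A *reset* is available when $\partial f/\partial w=1/2$, that is, at $t=1$ for $w_1$ and at $t=-1$ for $w_2$. A suitable $D\in[w,2w)$ sends $w$ to any prescribed value in $(0,w/2]$.

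In both cases $w/4\le D\le2$. It remains to make $t$ oscillate between $-1$ and $1$.

**THEOREM 4.2** Let $\psi$ be a threshold function that is definable in some o-minimal structure and violates (1.3). On $\Omega=[-2,2]^2\times[0,2]^5$, with scalar blocks in the order $(x_1,x_2,u,y_1,y_2,w_1,w_2)$, let

$$f=u(y_1+y_2)+(x_1+x_2)(y_1-y_2)+w_1(x_1-x_2-\tfrac12)+w_2(x_2-x_1-\tfrac12).$$

For any line-search parameters, there is a run of CBGP with $L=1$ that satisfies (2.4) for some $\mu$, stays in the interior of $\Omega$, does not converge, and has no stationary limit point.

*Proof.* The function $f$ is affine in each variable. It therefore suffices to prescribe interior iterates and check that, at each step, $D=-(\text{increment})/(\text{partial derivative})$ satisfies (2.4).

*Step 1: the scales.* By Proposition 2.2(i), $\psi(t)/t$ has a limit in $[0,\infty]$ as $t\to0$. This limit is finite, since otherwise (1.3) would hold. Thus

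$$\psi(t)\le C_\psi t\qquad\text{on }[0,1] \tag{4.5}$$

for some $C_\psi$. For $j\ge0$ define

$$\varepsilon_j=4^{-j},\qquad B_j=\max_{0\le i\le j}\frac{\sqrt{\psi(\varepsilon_i)}}{\varepsilon_i},\qquad u_j=\frac1{B_j+j+1},\qquad N_j=\lceil u_j/\varepsilon_j\rceil.$$

We have $B_j\le4^j$, $j+1\le4^j$ and $1/u_{j+1}\ge1/u_j+1$. It follows that

$$\frac{\varepsilon_j}2\le u_j\le1,\qquad u_j-u_{j+1}\ge\frac{u_j^2}2,\qquad\psi(\varepsilon_j)\le\frac{\varepsilon_j^2}{u_j^2},\qquad\frac{u_j}{\varepsilon_j}\le N_j\le\frac{2u_j}{\varepsilon_j}. \tag{4.6}$$

We claim that $\sum_ju_j=\infty$. First,

$$\infty=\int_0^1\psi(t)^{-1/2}dt\le3\sum_{j\ge1}\frac{\varepsilon_j}{\sqrt{\psi(\varepsilon_j)}}.$$

The sequence $\sqrt{\psi(\varepsilon_j)}/\varepsilon_j$ is eventually monotone by Proposition 2.2(i). So it is either bounded or eventually equal to $B_j$, and in both cases $\sum_j1/B_j=\infty$. If the decreasing sequence $u_j$ were summable, then $(j+1)u_j\to0$, and hence $B_ju_j\to1$. This contradicts $\sum_j1/B_j=\infty$ and proves the claim.

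*Step 2: the iterates.* Put $s=x_1+x_2$ and $t=x_1-x_2$. The run is divided into stages $j=0,1,\dots$, and stage $j$ has $N_j$ cycles.

During stage $j$, the pair $(u,s)$ moves in $N_j$ equal increments from

$$\big(u_j,\ (-1)^ju_j/2\big)\quad\text{to}\quad\big(u_{j+1},\ (-1)^{j+1}u_{j+1}/2\big).$$

Thus $|s|\le u/2$ after every cycle. By (4.6), the increment $\Delta s$ has sign $(-1)^{j+1}$ and modulus in $[\varepsilon_j/4,\varepsilon_j]$.

Call $y_1$ the leading variable in even stages and $y_2$ the leading variable in odd stages. At the start of cycle $\nu=0,\dots,N_j-1$ of stage $j$, the leading variable and the other one are, respectively,

$$\varepsilon_j\Big(1-\frac\nu{4N_j}\Big)\quad\text{and}\quad\varepsilon_j\Big(\frac12-\frac\nu{4N_j}\Big).$$

The last cycle sends them to $\varepsilon_j/8$ and $\varepsilon_j/4$, as the next stage requires. Every decrement of $y_1$ or $y_2$ lies in $[\varepsilon_j/(4N_j),\varepsilon_j]$.

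The quantity $t$ starts at $0$ with target $1$. In each cycle it moves towards its target by $|\Delta s|/2$, or by the remaining distance if that is smaller. On arrival, the target changes sign. Since $\sum|\Delta s|\ge\sum_ju_j/2=\infty$, each of the values $\pm1$ is reached infinitely often. The increments $(\Delta s\pm\Delta t)/2$ of $x_1,x_2$ have the sign of $\Delta s$ and modulus in $[\varepsilon_j/16,3\varepsilon_j/4]$.

Each of $w_1,w_2$ is reset whenever a reset is available, and takes ordinary steps otherwise. The reset times are already determined, and the gaps between them are finite. We can therefore choose the initial and reset values so small that

$$0<w_1,w_2\le\varepsilon_j/4\quad\text{at the start of every cycle of stage }j.$$

*Step 3: admissibility.* Consider a cycle of stage $j$.

- For $x_1,x_2$, the derivatives are $y_1-y_2\pm(w_1-w_2)$. They have sign $(-1)^j$ and modulus in $[\varepsilon_j/4,3\varepsilon_j/4]$. Hence $1/12\le D\le3$.
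- For $u$, the derivative $y_1+y_2$ lies in $[\varepsilon_j,3\varepsilon_j/2]$. By (4.6), the decrement lies in $[u_j\varepsilon_j/4,\varepsilon_j]$. Hence $\psi(u)/(6C_\psi)\le u_j/6\le D\le1$.
- For $y_1,y_2$, the derivatives $u\pm s$ are evaluated after $u$ and $s$ have been updated. They lie in $[u_{j+1}/2,3u_j/2]\subseteq[\varepsilon_j/16,3u_j/2]$. Since $y_1,y_2\le\varepsilon_j$, (4.6) gives, for $y\in\{y_1,y_2\}$,
$$\frac{\psi(y)}{12}\le\frac{\varepsilon_j^2}{12u_j^2}\le D\le16.$$
- For $w\in\{w_1,w_2\}$, (4.5) gives $\psi(w)/(4C_\psi)\le D\le2$.

All iterates have $|x_1|,|x_2|<1$ and their other entries in $(0,1]$. So they are interior, and (2.4) holds with $\mu=\max\{16,6C_\psi\}$. The run does not converge, because $t$ oscillates. Every limit point has $w_1=w_2=0$ and is therefore nonstationary. □

Theorems 4.1 and 4.2 together give the following characterization.

**COROLLARY 4.1** Let $\psi$ be a threshold function definable in $\mathbb R_{\rm an,exp}$. Consider all runs of CBGP on boxes, with any partition into blocks, that satisfy (2.4) for some $\mu$. The following statements are equivalent.

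(a) Condition (1.3) holds.

(b) For every analytic objective, every run that has a limit point converges to a stationary point.

(c) For every quadratic objective on a compact box, every run has at least one stationary limit point.

*Proof.* An analytic function restricted to a small closed ball is definable in $\mathbb R_{\rm an,exp}$ and has a Lipschitz gradient. So (a) implies (b) by Theorem 4.1. Compactness shows that (b) implies (c), and (c) implies (a) by Theorem 4.2. □

Under (1.2), stationarity of the limit points requires only $f\in C^1$. Once the scaling degenerates, smoothness alone is no longer enough.

**PROPOSITION 4.2** Let $\psi(t)=\min\{t,1\}$, which satisfies (1.3). There are a function $f\in C^\infty(\mathbb R^4)$ and a run of CBGP on a compact box that satisfies (2.4) and has no stationary limit point.

*Proof.* Let $R$ be smooth and nondecreasing, with $R=0$ on $(-\infty,1]$ and $R=1$ on $[3/2,\infty)$. Let $E(u)=e^{-1/u}$ for $u>0$ and $E(u)=0$ otherwise, and put $\kappa_j=2^{-j^2}$. Use the scalar blocks $(t,u,w_1,w_2)\in[-1,1]\times[0,2]^3$, and let $f$ be the sum of (4.4) and

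$$E(u)+\sum_{j\ge1}\kappa_j\big(2+(-1)^jt\big)R(2^ju).$$

The series and all its derivatives converge locally uniformly, so $f$ is smooth. On the box, $\partial_uf\ge E'(u)$. For $u\in I_j=[3\cdot2^{-j-1},2^{1-j}]$ we have

$$\partial_uf=E'(u),\qquad\partial_tf=\sum_{i\ge j}(-1)^i\kappa_i+w_1-w_2.$$

Start with $t=0$ and $u=1$. Use $D=1$ for $t$ and $D=cu$ for $u$, where $c\in(0,1]$ is so small that $c|\partial_uf|\le1/8$ and $c|\partial_u^2f|\le1-\beta$ on the box. Then $\lambda=1$ is always accepted, and each cycle decreases $u$ by an amount between $cuE'(u)$ and $u/8$. In particular, the number of cycles starting with $u\ge2^{-j}$ has a bound $M_j$ that does not depend on how $w_1,w_2$ are updated.

The first value of $u$ not exceeding $2^{1-j}$ is at least $\frac78\,2^{1-j}$. To leave $I_j$, it must decrease by at least $2^{-j-2}$, in steps of size at most $2^j\exp(-2^{j-1})$. Hence there is $j_0$ such that, for $j\ge j_0$, more than $8/\kappa_j$ consecutive cycles start with $u\in I_j$.

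If $w_1,w_2\le\kappa_j/4$ during these cycles, then $\partial_tf$ has sign $(-1)^j$ and modulus at least $\kappa_j/4$. In the last of these cycles we then have $t=(-1)^{j+1}$, so $w_1$ can be reset if $j$ is odd and $w_2$ if $j$ is even.

Put $\vartheta_j=(\kappa_j/4)(2/3)^{M_j}$, and start with $w_1=w_2=\vartheta_{j_0+1}$. For $j\ge j_0$, in the last cycle starting in $I_j$, reset the available variable to at most $\vartheta_{j+2}$. Use ordinary steps at all other times. The initial values stay below $\kappa_{j_0+1}/4$ until their first reset. A variable reset in $I_j$ stays below $\kappa_{j+2}/4$ until its next reset, in $I_{j+2}$.

By induction, the required bounds hold for all $j\ge j_0$. Thus $w_1,w_2\le1$ throughout, (2.4) holds, and no limit point is stationary. □

## 5. Application to the nonnegative matrix factorization

Given a nonnegative matrix $V$, consider

$$\min_{W,H\ge0}f(W,H)=\tfrac12\|WH-V\|_F^2, \tag{5.1}$$

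with blocks $W$ and $H$. In the *normalized* version of (5.1), each column of $W$ is also required to sum to one.

The partial gradients are $WHH^T-VH^T$ and $W^TWH-W^TV$. For an entry $x_j$ of the block being updated, let $G_j$ be the corresponding entry of $WHH^T$ or $W^TWH$. The scaling underlying the updates of [16] is $x_j/G_j$. Fix $M>0$ and $0<\alpha_{\min}\le\alpha_{\max}$, and use the diagonal matrices with

$$D_{jj}=\alpha\min\{M,x_j/G_j\}\ \text{ if }x_j>0,\qquad D_{jj}\in(0,\alpha M]\ \text{ if }x_j=0. \tag{5.2}$$

The steplength $\alpha\in[\alpha_{\min},\alpha_{\max}]$ is arbitrary at each step. For example, it may come from the Barzilai–Borwein rules used in [4], restricted to this interval. No uniform positive lower bound is imposed on $D_{jj}$.

**COROLLARY 5.1** Apply CBGP with the scaling (5.2).

(i) For problem (5.1), if the iterates have a limit point, then they converge to a stationary point.

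(ii) For the normalized problem, the iterates converge from every feasible starting point, and their limit is stationary for (5.1).

In both cases the iterates have finite length, and the objective values converge at the rate $o(1/k)$.

*Proof.* On a bounded set we have $G_j\le\bar G$ for some $\bar G>0$, and therefore

$$\alpha_{\min}\min\{M,1/\bar G\}\min\{x_j,1\}\le D_{jj}\le\alpha_{\max}M.$$

So (2.4) holds near any limit point, with $\psi(t)=\min\{t,1\}$. The objective is a polynomial, the feasible sets are polyhedra, and (S2) holds for both blocks. Theorem 4.1 gives (i).

In the normalized problem, the entries of $H$ have the same sum as those of $WH$. Since $f$ does not increase, the iterates are bounded. By Theorem 4.1 they converge to a stationary point of the normalized problem.

At this point, let $\nu_a$ be the multiplier of the constraint on column $a$ of $W$. Complementarity in $W$ and then in $H$ gives

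$$\nu_a=-\sum_iW_{ia}\frac{\partial f}{\partial W_{ia}}=-\sum_jH_{aj}\frac{\partial f}{\partial H_{aj}}=0.$$

Hence the limit is stationary for (5.1). The last assertion is part of Theorem 4.1(ii). □

## 6. Conclusions and perspectives

For definable problems with a locally Lipschitz gradient, the uniform lower bound on the scaling matrices of CBGP can be replaced by any definable threshold satisfying (1.3). A sequence with a limit point then converges, and the limit is stationary under (S1) or (S2). Among definable thresholds the condition cannot be weakened, even for quadratic objectives on a box.

Two questions are left open. The first is which rules for choosing $D$ guarantee a stationary limit on polyhedra where both (S1) and the rank condition in (S2) fail. The second is whether untruncated scalings such as (5.2) are faster in practice, which we have not tested.
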